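# On the error of naive Bayes: A short proof of the Ng–Jordan bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Ng and Jordan's theorem that naive Bayes can approach its asymptotic error with a number of examples logarithmic in the number of features. The proof needs no lemma on the convergence of the fitted parameters. It consists of an inequality valid for every training set, followed by Hoeffding's bound for plain averages. One argument covers discrete and continuous inputs, any amount of smoothing, and all sample sizes. We also show that the logarithm can be removed for discrete inputs with Laplace smoothing, but not for continuous inputs.

## 1 Introduction

The naive Bayes classifier fits a separate model to each of $n$ features and predicts by adding up their log-likelihood ratios. Ng and Jordan [7, Theorem 4] showed that, after $m$ training examples, its error is likely to exceed its asymptotic error by at most the probability of being correctly classified with margin $O(n\sqrt{(\log n)/m})$. This theorem underlies their finding that naive Bayes can beat logistic regression on small samples.

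Their proof is a sketch, later written out and extended by Zheng et al. [9]. Most of its work goes into showing that the fitted parameters converge. These parameters are inconvenient random variables: they have random denominators, smoothing biases them, and the variances are centered at estimated means. Each of these points needs an argument. One must then keep the estimates away from the values at which the log-likelihood ratio blows up, and deal with samples too small to guarantee this.

In this paper we bypass that work with two observations: (a) Each term of the discriminant is one fixed smooth function of four plain averages, the smoothing level and the test coordinate, so a single derivative bound accounts for every source of error. (b) Margins are at most $O(n)$, so the mere existence of a point outside the margin band forces the averages into the region where that derivative bound applies.

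## 2 Preliminaries

We use the setting of [7]. The labels are $\mathcal Y=\{T,F\}$, and the input space $\mathcal X$ is $\{0,1\}^n$ (the discrete case) or $[0,1]^n$ (the continuous case). The training set $S$ consists of $m$ iid examples $(x^{(j)},y^{(j)})$ from a distribution $\mathcal D$. The features may depend on one another arbitrarily.

Given a smoothing constant $l\ge0$, naive Bayes sets $\hat p(y=b)=(\#_S\{y=b\}+l)/(m+2l)$, where $\#_S$ counts examples in $S$. In the discrete case it sets

$$\hat p(x_i=1|y=b)=\frac{\#_S\{x_i=1,y=b\}+l}{\#_S\{y=b\}+2l}.$$

In the continuous case $\hat p(x_i|y=b)$ is Gaussian, with the empirical class mean $\hat\mu_{i|b}$ and the pooled variance $\hat\sigma_i^2=\frac1m\sum_j(x_i^{(j)}-\hat\mu_{i|y^{(j)}})^2$. The classifier $h_{\rm Gen}$ predicts $T$ exactly when

$$l_{\rm Gen}(x)=\log\frac{\hat p(y=T)}{\hat p(y=F)}+\sum_{i=1}^n\log\frac{\hat p(x_i|y=T)}{\hat p(x_i|y=F)}$$

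is positive. Where this expression is undefined, $h_{\rm Gen}$ may predict anything.

The population versions $l_{{\rm Gen},\infty}$ and $h_{{\rm Gen},\infty}$ use the true probabilities, the true class means, and $\sigma_i^2=\mathrm E_y[\mathrm{Var}(x_i|y)]$. We write $\varepsilon(h)=\Pr_{\mathcal D}[h(x)\ne y]$ and define the nondecreasing function

$$G(\tau)=\Pr_{\mathcal D}\big[(l_{{\rm Gen},\infty}(x)\in[0,\tau n]\wedge y=T)\vee(l_{{\rm Gen},\infty}(x)\in[-\tau n,0]\wedge y=F)\big].$$

Our standing assumptions are those of [7, Theorem 4]. For a fixed $\rho_0>0$, we have $p(y=T)\in[\rho_0,1-\rho_0]$. In addition, for all $i$ and $b$, we have $p(x_i=1|y=b)\in[\rho_0,1-\rho_0]$ in the discrete case and $\sigma_i^2\ge\rho_0$ in the continuous case.

The one result we quote is Hoeffding's inequality [4]: an average of $m$ iid $[0,1]$-valued variables differs from its expectation by more than $t>0$ with probability at most $2e^{-2mt^2}$.

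## 3 Analysis of the algorithm

We begin by rewriting the classifier in terms of averages. Let $M_i$ and $\hat M_i$ be the means, under $\mathcal D$ and over $S$ respectively, of the vector

$$\big(1\{y=T\},\ \ x_i1\{y=T\},\ \ x_i1\{y=F\},\ \ x_i^2\big)\in[0,1]^4.$$

For a test point $x$, put $z_i=(M_i,0,x_i)$ and $\hat z_i=(\hat M_i,l/m,x_i)$. The definitions of Section 2 then read

$$l_{{\rm Gen},\infty}(x)=g(z_1)+\sum_{i=1}^nf(z_i),\qquad l_{\rm Gen}(x)=g(\hat z_1)+\sum_{i=1}^nf(\hat z_i).\tag{1}$$

Here, writing $z=(a_T,u_T,u_F,s,\lambda,\xi)$ and $a_F=1-a_T$, we have $g(z)=\log\frac{a_T+\lambda}{a_F+\lambda}$ and

$$f(z)=\xi\log\frac{q_T}{q_F}+(1-\xi)\log\frac{1-q_T}{1-q_F},\qquad q_b=\frac{u_b+\lambda}{a_b+2\lambda}\qquad\text{(discrete)},$$

$$f(z)=\frac{(\xi-\mu_F)^2-(\xi-\mu_T)^2}{2v},\qquad \mu_b=\frac{u_b}{a_b},\quad v=s-a_T\mu_T^2-a_F\mu_F^2\qquad\text{(continuous)}.$$

What matters about $f$ and $g$ is that they are fixed functions, smooth on the open set $U\subset\mathbb R^6$ where all their denominators and all the arguments of their logarithms are positive.

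**Theorem 1** *There is a constant $L$, depending only on $\rho_0$, such that for every training set,*

$$\varepsilon(h_{\rm Gen})\le\varepsilon(h_{{\rm Gen},\infty})+G(L\Delta),\qquad\text{where }\ \Delta=\max\Big\{\tfrac lm,\ \max_i\|\hat M_i-M_i\|_\infty\Big\}.\tag{2}$$

*Hence, for all $m$, $n$, $l$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\varepsilon(h_{\rm Gen})\le\varepsilon(h_{{\rm Gen},\infty})+G\left(L\max\left\{\frac lm,\ \sqrt{\frac{\log(8n/\delta)}{2m}}\right\}\right).\tag{3}$$

**Proof.** Let $K$ be the set of $z\in[0,1]^6$ with $\lambda=0$ and $a_T\in[\rho_0,1-\rho_0]$, and with $q_T,q_F\in[\rho_0,1-\rho_0]$ (discrete case) or $v\ge\rho_0$ (continuous case). This is a compact subset of $U$, and by assumption it contains every $z_i$. Choose $r>0$ so that the compact set $K_r$ of points at sup-distance at most $r$ from $K$ lies in $U$. Then choose $L>0$ so that

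$$|f|+|g|\le Lr\qquad\text{and}\qquad\|\nabla f\|_1+\|\nabla g\|_1\le L\qquad\text{on }K_r.$$

These choices depend only on $\rho_0$.

Consider any $x$ with $|l_{{\rm Gen},\infty}(x)|>L\Delta n$. Since (1) gives $|l_{{\rm Gen},\infty}(x)|\le Lrn$, we must have $\Delta<r$. As $\|\hat z_i-z_i\|_\infty\le\Delta$, the segment from $z_i$ to $\hat z_i$ lies in $K_r$. So $l_{\rm Gen}(x)$ is defined, and the mean value theorem applied to (1) gives

$$|l_{\rm Gen}(x)-l_{{\rm Gen},\infty}(x)|\le L\Delta n<|l_{{\rm Gen},\infty}(x)|.$$

The two classifiers therefore agree at $x$. Thus any example that $h_{{\rm Gen},\infty}$ gets right and $h_{\rm Gen}$ gets wrong has $|l_{{\rm Gen},\infty}(x)|\le L\Delta n$, and so belongs to the event defining $G(L\Delta)$. This proves (2).

By Hoeffding's inequality and the union bound, the probability that any of the $4n$ averages in $\hat M_1,\dots,\hat M_n$ is off by more than $t$ is at most $8ne^{-2mt^2}$. Setting this equal to $\delta$ gives (3). $\square$

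For fixed $l$ and $\delta$, and $n\ge2$, the argument of $G$ in (3) is $O(\sqrt{(\log n)/m})$. This is Theorem 4 of [7], with the same hypotheses and the same $G$. The rate is unchanged if $\delta$ is polynomially small in $n$. The sample complexity bound [7, Corollary 6] follows at once.

**Corollary 2** *Suppose that $G(\tau)\le\epsilon_0/2+\omega(\tau)$, where $\epsilon_0>0$ is fixed, $\omega$ does not depend on $n$, and $\omega(\tau)\to0$ as $\tau\to0$. Then, for fixed $l$, $O(\log(2n/\delta))$ examples suffice to have $\varepsilon(h_{\rm Gen})\le\varepsilon(h_{{\rm Gen},\infty})+\epsilon_0$ with probability at least $1-\delta$.*

**Proof.** Fix $\tau_0>0$ with $\omega(\tau_0)\le\epsilon_0/2$. Apply (3) with $m\ge\max\{Ll/\tau_0,\ L^2\log(8n/\delta)/(2\tau_0^2)\}$. $\square$

## 4 The role of the logarithm

The proof of the theorem is now complete. It is natural to ask whether its one probabilistic step, which is the source of the $\log n$, could be simplified too. For discrete inputs with Laplace smoothing, as used in the experiments of [7], a second moment is enough. The resulting margin does not involve $\log n$, though it depends less favorably on $\delta$.

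**Proposition 3** *In the discrete case with $l\ge1$, with probability at least $1-\delta$,*

$$\varepsilon(h_{\rm Gen})\le\varepsilon(h_{{\rm Gen},\infty})+G(\tau),\qquad\tau=\frac8{\rho_0}\sqrt{\frac{2l}{\delta m}}.$$

**Proof.** Let $N$ count the occurrences in $S$ of an event of probability $p\ge\rho_0^2$, and let $R=(N+c)/((m+1)p)$ with $c\in\{l,2l\}$. Then $\mathrm E[R]\le1+2l/(m\rho_0^2)$, and

$$\mathrm E[1/R]\le\mathrm E\,\frac{(m+1)p}{N+1}=\sum_{k=0}^m\binom{m+1}{k+1}p^{k+1}(1-p)^{m-k}\le1.$$

Since $t^2\le e^t+e^{-t}-2$, it follows that $\mathrm E[\log^2R]\le2l/(m\rho_0^2)$.

Each ratio $\hat p(x_i|y=b)/p(x_i|y=b)$ is a quotient of two such variables $R$. So is the ratio of the fitted prior odds to the true prior odds. Including both values of each $x_i$, we get $\max_x|l_{\rm Gen}(x)-l_{{\rm Gen},\infty}(x)|\le W$, where $W$ is a sum of $4n+2n+2\le8n$ terms of the form $|\log R|$.

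By Cauchy–Schwarz, $\mathrm E[W^2]\le(8n)^2\cdot2l/(m\rho_0^2)=\delta(\tau n)^2$. By Markov's inequality, $W\le\tau n$ with probability at least $1-\delta$. In that event the classifiers agree wherever $|l_{{\rm Gen},\infty}(x)|>\tau n$, and we conclude as in Theorem 1. $\square$

No such argument can cover the whole theorem, because for continuous inputs the logarithm is necessary.

**Proposition 4** *Let $m\ge3$ and $n=2^{m+2}$. In the continuous case there is a distribution satisfying the assumptions with $\rho_0=1/192$, for which $\varepsilon(h_{{\rm Gen},\infty})=0$ and $G(\tau)=0$ for all $\tau<18$, but $\varepsilon(h_{\rm Gen})\ge1/4$ with probability at least $1/2$.*

**Proof.** Let $y$ be uniform. Let $w$ be uniform on $[3/4,1]$ if $y=T$, and on $[0,1/4]$ if $y=F$. Half of the features equal $w$, and have $\sigma_i^2=1/192$. The other half are noise: they are independent of one another and of $(w,y)$, and uniform on $[0,\eta]\cup[1-\eta,1]$, with $0<\eta\le1/4$ chosen below. These have $\sigma_i^2\ge1/16$. Direct substitution gives $l_{{\rm Gen},\infty}(x)=72n(w-\frac12)$, which proves the claims about $h_{{\rm Gen},\infty}$ and $G$.

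Two training examples share a label, so all fitted variances are almost surely positive. Choose $\kappa>0$, depending only on $m$, so that the fitted variance of $w$ is at least $\kappa$ with probability at least $0.9$. Both labels occur in $S$ with probability at least $3/4$. With probability $1-(1-2^{-m})^{n/2}\ge1-e^{-2}$, some noise feature $x_k$ exceeds $1/2$ on exactly the training examples labeled $T$. All three events hold with probability greater than $1/2$. Fix such an $S$.

Write $l_{\rm Gen}=A+B$, where $A$ collects the terms of the copies of $w$. Then $|A|\le n/(4\kappa)$, and $B$ is an affine function of the noise features. The coefficient of $x_k$ in $B$ is $(\hat\mu_{k|T}-\hat\mu_{k|F})/\hat\sigma_k^2\ge1/(2\eta^2)$. The reflection $x_k\mapsto1-x_k$ preserves $\mathcal D$ and changes $B$ by at least $1/(4\eta^2)$. Hence $|B|\ge1/(8\eta^2)$ with probability at least $1/2$ over the test point.

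Take $\eta^2<\kappa/(2n)$. On this last event we then have $|B|>|A|$, so the noise alone determines the prediction. Since the noise is independent of $y$, that prediction is wrong half the time. $\square$

## 5 Discussion

The closest earlier proofs are the sketch of Ng and Jordan [7] and its elaboration by Zheng et al. [9], and we know of no simpler one. The latter authors also treat several classes, with a two-sided version of $G$ and an additive $\delta$ term in the error bound. Both proofs pass through convergence of the fitted parameters. We have kept two things from [7]: the argument that a small change in the discriminant only affects points of small margin, and the use of a tail bound with a union bound. The simplification lies in the steps between them.

| Issue | Route of [7] | Theorem 1 |
|---|---|---|
| Random class sizes | A Chernoff bound for the sizes, then another given the sizes | Absent, as every average is over all $m$ examples |
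| Smoothing | A separate perturbation argument | One coordinate of $z$ |
| Gaussian means and variances | A further concentration argument, not written out | The same proof |
| From estimates to discriminant | A Lipschitz bound, asserted | The mean value theorem |
| Degenerate estimates and small $m$ | Left implicit | Covered by the deduction $\Delta<r$ |

As in [7], the constant in the theorem is not computed.

The individual tools are classical. Treating a statistic as a smooth function of sample moments is the idea behind the delta method [2]. Roth [8] viewed naive Bayes as a function of empirical averages, in the statistical query model of Kearns [5]. Detavernier and De Bock [3] study how far a naive Bayes model can be perturbed before an individual prediction changes. The inverse binomial moment in Proposition 3 appears in [1], and is a standard tool for analyzing the Laplace estimator (see, e.g., [6]).

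Finally, inequality (2) makes no assumption about how $S$ was produced. It applies equally to dependent, shifted or corrupted training data, whenever the $4n$ averages can be controlled.
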